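# Sharp Confidence Bounds on the Test Error of Metric-Space Regression and Classification from Sparse Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average kernel size compares the targets of nearby inputs and bounds the best empirical error on a constructed dataset. We determine what such comparisons can certify about the best achievable *test* error. We construct confidence intervals that are valid in finite samples for every data distribution on every separable pseudo-metric input space. Their lower limit bounds the error of all Lipschitz set-valued regressors, and their upper limit bounds the Bayes risk.

Suppose that the dataset has size $M$, that input neighborhoods have probability of order $1/N$, and that the Bayes regressor varies little on them. For squared loss we find the exact asymptotic minimax length of such an interval. It is a step function of $\log M/\log N$, with jumps at $2/3,4/5,6/7,\dots$. The $r$-th step is the Christoffel function of degree $r$, evaluated at zero, of the distribution of neighborhood probabilities. For any compact metric target space, including classification, any prescribed length is attained from $N^{1-\gamma}$ samples for some $\gamma>0$. At these sample sizes almost all feasible sets are singletons, and in the worst case no learning algorithm improves on a constant prediction.

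## 1 Introduction

We study prediction problems of the form
$$\text{predict } y\in\mathcal Y \text{ from } x\in\mathcal X,$$
where $\mathcal X$ carries a pseudo-metric $d_{\mathcal X}$ and $\mathcal Y$ a metric $d_{\mathcal Y}$. The dataset $\mathcal D_M$ consists of $M$ independent pairs $z=(y,x)$ with unknown law $\mu$.

A **regressor or classifier** is a map $\phi:\mathcal X\rightrightarrows\mathcal Y$ with nonempty compact values. It is **$L$-stable** if $d^H_{\mathcal Y}(\phi(x),\phi(x'))\le L\,d_{\mathcal X}(x,x')$ for all $x,x'$, where $d^H_{\mathcal Y}$ is the Hausdorff distance. For $p\in[1,\infty)$ set
$$\ell_\phi(z)=\max_{v\in\phi(x)}d_{\mathcal Y}(y,v),\qquad R_L(\mu)=\inf_{\phi\ L\text{-stable}}\int\ell_\phi^p\,d\mu .$$
The Bayes risk $R_*(\mu)\le R_L(\mu)$ is the corresponding infimum over measurable regressors.

Gottschling, Gawlikowski and Caprio [1] collect the targets observed near an input into a *feasible set*. They show that the average pairwise distance within these sets, the *average kernel size*, determines the optimal error on the resulting constructed dataset up to a factor of two. Their comparisons with test errors are descriptive. They leave open how to relate the finite-sample construction to distribution-level quantities, and they ask for diagnostics with guarantees based on feasible-set sizes. We formalize the goal as follows.

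**Definition 1.1 (Honest interval).** Fix $L>0$ and $\delta\in(0,1/2)$. Statistics $\underline R,\overline R$ of $\mathcal D_M$ form an *honest interval* if, for every law $\mu$,
$$\mathbb P\bigl(\underline R\le R_L(\mu)\ \text{ and }\ R_*(\mu)\le\overline R\bigr)\ge1-\delta .$$

Thus no stable regressor has test risk below $\underline R$, and some regressor has test risk at most $\overline R$. If a Bayes regressor is $L$-stable, this is an ordinary confidence interval for $R_*$.

### 1.1 Challenges

**(i) Feasible sets are sparse.** In the image classification experiments of [1], the input threshold is a quantile of the nearest-neighbor distances at a level between $0.05$ and $0.1$. About nine in ten feasible sets, or more, are therefore singletons. In such data the optimal empirical error can be far below the optimal test error.

**(ii) The other feasible sets need not be representative.** Close pairs come mostly from dense regions. A small, dense, noisy region can produce all of them while the rest of the problem is noiseless.

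**(iii) The input law is unknown.** Correcting this bias requires weighting each input by the inverse probability of its neighborhood. That probability cannot be estimated at an input with no neighbors.

### 1.2 Contributions

Let neighborhoods have probabilities between $1/N$ and $\kappa/N$.

We determine the *exact asymptotic length of the shortest honest interval* for squared loss; see Table 1. Theorem 2.3 attains it in every input space using the Laplacian of the feasible-set graph. Theorem 2.4 shows that neither endpoint can be improved by any procedure.

For *general metric targets*, we show that the kernel-size interval of [1] becomes honest after a correction for the dispersion of the feasible-set sizes (Proposition 2.6). Larger clusters of neighbors remove both this correction and the factor of two, still with polynomially fewer than $N$ samples (Theorem 2.7).

For *$d$-dimensional inputs*, we show that the sample size needed to certify a nonzero error floor has order $L^{2d/3}$ (Theorem 3.1).

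| Sample size | Optimal length | Worst case, $\kappa=2$ | Worst case, $\kappa=9$ |
|---|---|---|---|
| $M\ll N^{2/3}$ | $1$ (trivial) | $1$ | $1$ |
| $N^{2/3}\ll M\ll N^{4/5}$ | $\lambda_1(\rho)$ | $1/9$ | $0.64$ |
| $N^{4/5}\ll M\ll N^{6/7}$ | $\lambda_2(\rho)$ | $1/289$ | $\approx0.22$ |
| $N^{6/7}\ll M\ll N^{8/9}$ | $\lambda_3(\rho)$ | $1/9801$ | $\approx0.06$ |

*Table 1: Length of the shortest honest interval for the mean squared error, for targets in the unit ball. The profile $\rho$ and the numbers $\lambda_r(\rho)$ are defined in Section 2.*

**Scope of the bounds.** Honesty requires independent sampling and no condition on $\mu$. Conditions on neighborhood probabilities enter only in statements about the position of the endpoints.

### 1.3 Relation to previous work

**Kernel sizes and Bayes-error estimation.** Kernel-size bounds were developed for inverse problems in [2] and for datasets in [1]. The factor of two goes back to Cover and Hart [3]. Kumar and Kargaran [4] bound the minimal empirical risk of scalar Lipschitz regressors on pseudo-metric spaces. Nearest-neighbor estimators of the residual variance [5] need typical inputs to have close neighbors, and the estimators of [6] use soft or repeated labels.

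**Distribution-free inference.** Müller, Luo and Barber [7] show that the best risk in a model class admits no nontrivial lower confidence bound if the class can interpolate far more than $M^2$ points. Between $M$ and $M^2$ the answer depends on the class, and our hard instances lie in this range. Lee and Barber [8] use repeated inputs to obtain confidence intervals for the regression function when the effective support size is below $M^2$.

**Estimating learnability.** The closest work in spirit is that of Kong and Valiant [9]. They estimate the error of the best *linear* predictor from a sublinear sample, using a polynomial approximation to the inverse of a well-conditioned covariance. Their guarantees assume conditions on the distribution and do not give exact constants.

**Collisions and moment problems.** For discrete distributions, Batu and Canonne [10] obtained the exponent $2/3$ from pair and triple collisions in testing uniformity on an unknown support. Moment bounds for unseen species are due to Harris [11]; see also Mao and Lindsay [12]. Our proof of optimality uses the moment-matching method of Raskhodnikova, Ron, Shpilka and Smith [13], in the Poissonized form of Wu and Yang [14]. Bounding quadratic forms by Gauss quadrature is classical [15].

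**Positioning of the present work.** In a metric space closeness is not transitive, so there are no cells in which to count collisions. We show that a graph Laplacian replaces the cells without loss. The optimal length is the same as for discrete inputs, and it is attained by an interval that is valid for every distribution.

### 1.4 Outlook and impact

A motivation for kernel sizes is to learn whether a dataset is informative before training a model on it. The results show that this question can be answered with a guarantee before there are enough data to train at all. They also identify the statistic that must accompany a kernel size in sparse data: the number of triples of neighbors.

### 1.5 Outline

Section 2 gives the construction and the main results. Section 3 applies them to $d$-dimensional inputs and to classification. Sections 4–6 discuss the results and their limits. The proofs follow the references, in Section 7.

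## 2 Main results

### 2.1 Problem formulation

Throughout, $\mathcal X$ is separable, $\mathcal Y$ is compact, and both carry their Borel sigma-algebras. Write $\mu_x$ for the conditional law of the target. For a finite measure $\omega$ on $\mathcal Y$ put
$$\mathcal R(\omega)=\min_{v\in\mathcal Y}\int d_{\mathcal Y}(y,v)^p\,\omega(dy),$$
so that $R_*=\int\mathcal R(\mu_x)\,d\mu$.

Fix a threshold $\tau>0$. Two points are *neighbors*, written $z\sim z'$, if $d_{\mathcal X}(x,x')\le\tau$. This is the input criterion of [1, Algorithm 1]. A *restriction* of $\mu$ is a measure $\nu=\mathbf 1_{\{x\in X_0\}}\mu$ with $X_0\subset\mathcal X$ Borel. We write
$$a_\nu(x)=\nu\{z':z'\sim z\},\qquad a=a_\mu .$$
The feasible set of an observed input $x$ contains on average $(M-1)a(x)$ targets besides its own.

**Definition 2.1 (Regular sequences).** Let $\mathcal X,\mu,L,\tau,M$ depend on a parameter $N\to\infty$, and fix $\kappa\ge1$. The sequence is *regular* if $M\to\infty$, $L\tau\to0$, and
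$$1-o(1)\le N a(x)\le\kappa+o(1)$$
uniformly over $\mu$-almost all $x$. It has *profile* $\rho$ if the law of $Na(X)$ converges weakly to the probability measure $\rho$ on $[1,\kappa]$.

For example, a positive continuous input density on a closed $d$-dimensional Riemannian manifold gives $N\asymp\tau^{-d}$. Its profile is the law of the density at $X$, divided by its minimum. We write $A\ll B$ for $A/B\to0$.

### 2.2 Confidence limits from clusters of neighbors

A tuple $(z_1,\dots,z_j)$ is a *cluster* if the relation $\sim$ makes it a connected graph. Let $\mathbf 1_j$ be the indicator of this event, and set $\pi_j(\nu)=\int\mathbf 1_j\,d\nu^{\otimes j}$. A *cluster kernel of order $j$* is a measurable function $h$ with $|h|\le\mathbf 1_j$.

Fix a finite family $\mathcal H$ of cluster kernels of orders $j(h)\le k$ that contains $\mathbf 1_1,\dots,\mathbf 1_k$. A *cluster functional* is a linear combination
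$$\Phi(\nu)=\sum_{h\in\mathcal H}c_h\int h\,d\nu^{\otimes j(h)}.$$

> **Algorithm 1: Confidence limits for cluster functionals.**
>
> 1. Take disjoint blocks $B_1,B_2\subset\mathcal D_M$ of size $m=\lfloor M/3\rfloor$, and a third block $B_3$ of size $n=\lfloor\delta^2m/16\rfloor$. Set $\beta=4/(\delta m)$.
> 2. Let $D$ be the largest number of neighbors that a point of $B_1$ has in $B_2$.
> 3. For $h\in\mathcal H$, let $\hat h$ be the average of $h$ over ordered tuples from $B_3$ with distinct indices.
> 4. Set $v_j=C_0(1+D)^{j-1}n^{-j}$ and $e_j=\bigl(v_j(2\hat{\mathbf 1}_j+v_j)\bigr)^{1/2}$.
> 5. Return $\Phi^\pm=\sum_h c_h\hat h\pm\sum_h|c_h|\,e_{j(h)}$.

We assume $n\ge2k$. For smaller samples, all intervals below are defined to be $[0,1]$.

**Proposition 2.2 (Distribution-free confidence limits).** There is a constant $C_0$, depending only on $k$, $|\mathcal H|$ and $\delta$, for which the following hold.

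(a) Every law $\mu$ has a nonrandom restriction $\nu$ of mass at least $1-\beta$ such that, with probability at least $1-\delta$,
$$\Phi^-\le\Phi(\nu)\le\Phi^+\quad\text{for all coefficients }(c_h)\text{ simultaneously}.$$

(b) Along a regular sequence with $M\gg N^{1-1/k}$, if $c_h=O(N^{j(h)-1})$ for all $h$, then $\Phi^\pm=\Phi(\mu)+o_P(1)$.

The restriction in (a) removes inputs that are too rare to be observed but have very many neighbors. Such inputs can dominate $\Phi(\mu)$, although they barely affect the risk.

### 2.3 The shortest honest interval for squared loss

In this subsection $p=2$ and $\mathcal Y$ is the Euclidean unit ball, in any dimension. Let $f(x)=\mathbb E[Y\mid X=x]$ and $\sigma^2(x)=\mathbb E[|Y-f(x)|^2\mid X=x]$.

On vector-valued functions in $L^2(\nu)$ define the adjacency operator and the Laplacian by
$$\mathsf A_\nu u(z)=\int_{z'\sim z}u(z')\,d\nu(z'),\qquad\Delta_\nu u=a_\nu u-\mathsf A_\nu u .$$
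Regard the target $y$ as a function of $z$, and set $\mathcal E_j(\nu)=\langle y,\Delta_\nu^jy\rangle$. The first of these numbers,
$$\mathcal E_1(\nu)=\tfrac12\iint_{z\sim z'}|y-y'|^2\,d\nu\,d\nu,$$
is an unnormalized squared kernel size.

Let $\mathcal Q_r$ be the set of real polynomials of degree at most $r$ with $Q(0)=1$. For $Q\in\mathcal Q_r$ write $1-Q(t)^2=\sum_{j=1}^{2r}g_jt^j$ and $1-Q(t)=tP(t)$. Define
$$\Phi_Q(\nu)=\sum_{j=1}^{2r}\Bigl(g_j\,\mathcal E_j(\nu)-2^{j+1}|g_j|\sqrt{2L\tau}\;\pi_{j+1}(\nu)\Bigr),\qquad
\Psi_Q(\nu)=\int\bigl|y-P(a_\nu)\,\mathsf A_\nu y\bigr|^2d\nu .$$
Section 7.2 shows that both are cluster functionals of order at most $2r+1$, for a family $\mathcal H$ that does not depend on $Q$. The *interval of degree $r$* is
$$\underline R=\sup_{Q\in\mathcal Q_r}\Phi_Q^-,\qquad\overline R=\inf_{Q\in\mathcal Q_r}\Psi_Q^++\beta,$$
with both limits clipped to $[0,1]$. It does not require knowledge of $N$, $\kappa$ or $\rho$. Its length is governed by the Christoffel function at zero,
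$$\lambda_r(\rho)=\min_{Q\in\mathcal Q_r}\int Q^2\,d\rho .$$

**Theorem 2.3 (Honest bounds on the test error).** For every $r\ge1$, every $\tau>0$ and every input space, the interval of degree $r$ is honest.

Consider a regular sequence in which $f$ is $L$-Lipschitz and $M\gg N^{2r/(2r+1)}$. Then, for every fixed $Q\in\mathcal Q_r$,
$$\underline R\ \ge\ R_*-\int Q(Na)^2\sigma^2\,d\mu-o_P(1),\qquad
\overline R\ \le\ R_*+\int Q(Na)^2|f|^2\,d\mu+o_P(1).$$
In particular, if the sequence has profile $\rho$, then $\overline R-\underline R\le\lambda_r(\rho)+o_P(1)$.

The converse applies to every honest interval, whether or not it uses feasible sets.

**Theorem 2.4 (Optimality of both endpoints).** Fix $r\ge0$, a probability measure $\rho$ on $[1,\kappa]$, $s\in[0,1]$ and $\epsilon>0$. Suppose that $1\ll M\ll N^{(2r+2)/(2r+3)}$ and $L\tau\to0$. Suppose also that $\mathcal X$ contains $\lceil N^2\rceil$ points at mutual distances at least $2/L$, as $\mathcal X=\mathbb R$ does.

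For every sequence of honest intervals there is a regular sequence of laws with profile $\rho$, with $L$-Lipschitz $f$, and with $\sigma^2=s$ and $|f|^2=1-s$ almost surely, such that
$$\underline R\le s-\lambda_r(\rho)\,s+\epsilon\qquad\text{and}\qquad\overline R\ge s+\lambda_r(\rho)(1-s)-\epsilon$$
hold together with probability at least $1-2\delta-o(1)$.

For these laws $R_*=s$, so both endpoints match Theorem 2.3. Hence the minimax length is exactly $\lambda_r(\rho)$ throughout the range
$$N^{\frac{2r}{2r+1}}\ll M\ll N^{\frac{2r+2}{2r+3}}.\tag{1}$$

**Corollary 2.5 (Worst case over profiles).** For $\kappa>1$ and $M$ in the range (1), the minimax length over all regular sequences with $L$-Lipschitz $f$ is $T_r\bigl(\frac{\kappa+1}{\kappa-1}\bigr)^{-2}$, where $T_r$ is the Chebyshev polynomial of degree $r$.

### 2.4 General metric targets

Now let $p\ge1$, and let $\mathcal Y$ be a fixed compact metric space, scaled to have diameter at most one. Define the kernel size over close pairs and the dispersion of the neighborhood probabilities by
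$$K_\nu^p=\frac1{\pi_2(\nu)}\iint_{z\sim z'}d_{\mathcal Y}(y,y')^p\,d\nu\,d\nu,\qquad
\chi_\nu^2=\frac{\int a_\nu^2\,d\nu}{\pi_2(\nu)^2}-1 .$$

**Proposition 2.6 (Corrected kernel-size interval).** There is an honest interval, based on pairs and triples, such that along every regular sequence with $M\gg N^{2/3}$,
$$\underline R+\chi_\mu\sqrt{\underline R}\ \ge\ (K_\mu/2)^p-o_P(1),\qquad\overline R\le K_\mu^p+\chi_\mu+o_P(1).$$

If $\chi_\mu\to0$, taking $p$-th roots gives the interval $[K/2,K]$ of [1], now for the test error. Larger clusters determine the risk itself.

**Theorem 2.7 (Arbitrarily short intervals for every metric loss).** For every $\epsilon>0$ and $\kappa\ge1$ there are an integer $k=k(\epsilon,\kappa,p,\mathcal Y)$ and an honest interval such that
$$\overline R-\underline R\le\epsilon+o_P(1)$$
along every regular sequence with $M\gg N^{1-1/k}$.

This theorem assumes no continuity of $x\mapsto\mu_x$.

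## 3 Applications

### 3.1 Regression with $d$-dimensional inputs

Call an input law *$d$-regular with constant $A$* if, for almost every $x$ and all $0<t\le1$, the closed ball of radius $t$ about $x$ has probability between $t^d/A$ and $At^d$. The support is unknown to the procedure.

**Theorem 3.1 (The exponent $2d/3$).** Consider squared loss as in Section 2.3. Fix $d>0$, and let $L,M\to\infty$.

(a) If $M\gg L^{2d/3}$, there is an honest interval such that, for all $d$-regular laws with constant $A$ and $L$-Lipschitz $f$,
$$\underline R\ge\frac{4A^2}{(1+A^2)^2}\,R_*-o_P(1).$$

(b) There is a separable metric space on which the following holds whenever $M\ll L^{2d/3}$. For every $\epsilon>0$ and every sequence of honest intervals, there are $d$-regular laws with constant $2$, $f=0$ and $R_*=1$ for which $\underline R\le\epsilon$ with probability at least $1-\delta-o(1)$.

Learning an $L$-Lipschitz regression function on such inputs needs order $L^d$ samples in the worst case, since the function can take unrelated values on order $L^d$ balls.

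### 3.2 Classification

Take $p=1$ and let $\mathcal Y$ be the probability simplex with the metric $\frac12\|y-y'\|_1$. For one-hot labels, $R_*$ is the Bayes error.

If $R_*$ stays bounded away from zero, Proposition 2.6 certifies a positive error floor once $M\gg N^{2/3}$. Indeed, its proof gives $K_\mu\ge R_*/\kappa-o(1)$, and $\chi_\mu^2\le\kappa+o(1)$. Theorem 2.7 gives intervals of any prescribed length.

Conversely, identify $[-1,1]$ with the two-class simplex and apply the proof of Theorem 2.4 with $s=1$. Every risk computed there is halved, so the minimax length in the range (1) is at least $\lambda_r(\rho)/2$. Thus $2/3$ is also the exact threshold exponent for classification. For $\kappa>1$, the exponent in Theorem 2.7 must tend to one as $\epsilon\to0$.

## 4 Discussion

**Which clusters matter.** Clusters of $j$ points first appear when $M\asymp N^{1-1/j}$, but only odd $j$ shorten the optimal interval. Pairs appear at $N^{1/2}$ and give a consistent estimate of $K_\mu$. In the worst case this estimate certifies nothing until triples appear at $N^{2/3}$. Likewise, nothing changes when quadruples appear at $N^{3/4}$.

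**Certification without learning.** For the random laws used to prove Theorem 2.4, a stable regressor fits all but a vanishing fraction of the dataset exactly. A test point almost always falls where no data were seen, and its label is then a fair sign given the dataset. So the optimal training error tends to $0$, while every learning algorithm has average test risk at least $1-o(1)$, whatever the Bayes risk $s$. Theorem 2.3 still locates $s$ within $\lambda_r(\rho)$.

## 5 Limitations & Future Work

First, the exact length is known only for squared loss and away from the critical sample sizes. For other losses we do not determine the best $k$ in Theorem 2.7.

Second, optimality is meant in the minimax sense. Knowledge of the input law or of its support may allow shorter intervals.

Third, the polynomial savings need some regularity. For fixed $r$, the length in Corollary 2.5 tends to one as $\kappa\to\infty$.

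Fourth, the sample splitting and constants in Algorithm 1 were chosen for simple proofs. We report no experiments, and practical use will need tighter calibration.

## 6 Conclusion

Sparse feasible sets give distribution-free bounds on the best achievable test error once pairs of neighbors are supplemented by larger clusters. For squared loss, the moments of the targets under the feasible-set Laplacian give the optimal lower limit, and the optimal interval shortens at the sample sizes $N^{2/3},N^{4/5},N^{6/7},\dots$. For every compact metric target space and regular inputs, any fixed precision costs polynomially fewer samples than learning does in the worst case.

## 7 Proofs

### 7.1 Proof of Proposition 2.2

**Step 1: A variance bound.** For $\bar a\ge0$, let $\nu$ be the restriction of $\mu$ to $X_0=\{a\le\bar a\}$. For a kernel $h$ of order $j$, define $\hat h_\nu$ like $\hat h$, but count as zero every tuple with an input outside $X_0$. Its mean is $\int h\,d\nu^{\otimes j}$.

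Tuples with disjoint indices are independent. Consider two tuples sharing $i\ge1$ indices. The covariance of their terms is at most the probability that both are clusters with all inputs in $X_0$. On this event, the $j-i$ additional points of the second tuple can be ordered so that each is a neighbor of an earlier point or of a point of the first tuple. For a fixed order and fixed choices of these neighbors, each step has conditional probability at most $\bar a$.

The covariance is therefore at most $C_k\pi_j(\nu)\bar a^{j-i}$, where $C_k$ denotes constants depending only on $k$. There are at most $C_kn^{2j-i}$ such pairs of tuples, so
$$\operatorname{Var}\hat h_\nu\le C_k\,\pi_j(\nu)\,n^{-j}(1+n\bar a)^{j-1}.\tag{2}$$

**Step 2: Part (a).** Choose $\bar a=\inf\{t\ge0:\mu(a>t)\le\beta\}$. Then $\mu(a>\bar a)\le\beta\le\mu(a\ge\bar a)$. We exclude four events, each of probability at most $\delta/4$.

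First, $B_1$ contains a point with $a\ge\bar a$, except with probability $e^{-m\beta}\le\delta/4$.

Second, given $B_1$, the first such point has a binomial number of neighbors in $B_2$, with mean $b\ge m\bar a$. By Chebyshev's inequality, $b\le D+2\sqrt{b/\delta}$ except with probability $\delta/4$. Then $b\le2D+4/\delta$, and so $1+n\bar a\le5(1+D)/\delta$.

Third, all inputs in $B_3$ lie in $X_0$, except with probability $n\beta\le\delta/4$. Then $\hat h=\hat h_\nu$ for every $h$.

Fourth, except with probability $\delta/4$, every $\hat h_\nu$ is within $2\sqrt{|\mathcal H|/\delta}$ standard deviations of its mean.

Outside these events, (2) and a suitable choice of $C_0$ give
$$\Bigl|\hat h-\int h\,d\nu^{\otimes j}\Bigr|\le\sqrt{v_j\,\pi_j(\nu)}\qquad\text{for all }h\in\mathcal H,\ j=j(h).$$
Taking $h=\mathbf 1_j$ shows that $\pi_j(\nu)\le2\hat{\mathbf 1}_j+v_j$. The right-hand side is thus at most $e_j$, which proves (a).

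**Step 3: Part (b).** Eventually $a\le2\kappa/N$ almost surely. A union bound over spanning trees gives $\pi_j(\mu)=O(N^{1-j})$, and hence $\hat{\mathbf 1}_j=O_P(N^{1-j})$. Applying (2) with $\bar a=2\kappa/N$ gives
$$N^{2(j-1)}\operatorname{Var}\hat h=O\bigl(M^{-1}(1+N/M)^{k-1}\bigr)=o(1).$$
It remains to show that $N^{j-1}v_j=o_P(1)$, which implies $N^{j-1}e_j=o_P(1)$. We have
$$N^{j-1}v_j=O\Bigl(\frac1M\Bigl(\frac{N(1+D)}M\Bigr)^{j-1}\Bigr),\qquad
\mathbb P(D\ge q)\le M\Bigl(\frac{2e\kappa M}{qN}\Bigr)^q .$$
If $M\le N^{1-1/(2k)}$, take $q=2k$. Then $D<2k$ with probability tending to one, and the claim follows from $M^k\gg N^{k-1}$.

Otherwise $N/M\le M^{1/(2k-1)}$, and the tail bound gives $D=O_P(M/N+\log M)$. Therefore $N^{j-1}v_j=O_P\bigl(M^{-1}(M^{1/(2k-1)}\log M)^{k-1}\bigr)=o_P(1)$. ∎

### 7.2 Proof of Theorem 2.3

**Step 1: Expansion into cluster kernels.** Write $[j]=\{1,\dots,j\}$ and $\max\emptyset=0$. Induction on $j$ gives
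$$\Delta_\nu^ju(z_0)=\int\sum_{I\subset[j]}(-1)^{|I|}\,u(z_{\max I})\prod_{i=1}^j\mathbf 1\bigl\{z_i\sim z_{\max(I\cap[i-1])}\bigr\}\,d\nu^{\otimes j}(z_1,\dots,z_j).$$
Each product vanishes unless $(z_0,\dots,z_j)$ is a cluster. Hence $2^{-j}\mathcal E_j$ is the integral of a cluster kernel of order $j+1$.

Suppose that $|u(z)-u(z')|\le\eta$ whenever $z\sim z'$. Pairing the terms $I$ and $I\cup\{j\}$ for $I\subset[j-1]$ gives
$$|\langle w,\Delta_\nu^ju\rangle|\le2^{j-1}\eta\,\|w\|_\infty\,\pi_{j+1}(\nu).\tag{3}$$

Expanding the square in $\Psi_Q$ gives a combination of
$$\int|y|^2d\nu,\qquad\int a_\nu^i\,\langle y,\mathsf A_\nu y\rangle\,d\nu\quad(i\le r-1),\qquad\int a_\nu^i\,|\mathsf A_\nu y|^2d\nu\quad(i\le2r-2).$$
These are integrals of cluster kernels supported on stars, of orders $1$, $i+2$ and $i+3$. All orders are at most $2r+1$.

**Step 2: The lower limit is honest.** Let $\phi$ be $L$-stable, and let $\psi(x)$ be the point of least norm in the convex hull of $\phi(x)$. By convexity, $|y-\psi(x)|\le\ell_\phi(z)$.

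Write $\psi=\psi(x)$, $\psi'=\psi(x')$ and $t=Ld_{\mathcal X}(x,x')$. Some $c\in\operatorname{conv}\phi(x)$ lies within $t$ of $\psi'$, and minimality gives $\langle\psi,c-\psi\rangle\ge0$. Since $|\psi|\le1$, we get $\langle\psi,\psi'-\psi\rangle\ge-t$. Adding the symmetric inequality gives $|\psi-\psi'|^2\le2t$. So $\psi$ is continuous and changes by at most $\eta=\sqrt{2L\tau}$ between neighbors.

Let $\nu$ be any restriction, and put $u=y-\psi$. The operator $\Delta_\nu$ is bounded and self-adjoint, so
$$\int\ell_\phi^2\,d\mu\ \ge\ \|u\|^2\ \ge\ \|u\|^2-\|Q(\Delta_\nu)u\|^2=\sum_{j=1}^{2r}g_j\langle u,\Delta_\nu^ju\rangle .$$
By (3),
$$|\langle u,\Delta_\nu^ju\rangle-\mathcal E_j(\nu)|=|\langle\psi-2y,\Delta_\nu^j\psi\rangle|\le2^{j+1}\eta\,\pi_{j+1}(\nu).$$
Thus $\Phi_Q(\nu)\le R_L(\mu)$ for every $Q$. On the event of Proposition 2.2(a), it follows that $\underline R\le R_L(\mu)$.

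**Step 3: The upper limit is honest.** The function $P(a_\nu)\mathsf A_\nu y$ depends only on $x$. Predict with it on $X_0$ and with $0$ elsewhere. The conditional mean is optimal among all vector-valued predictions, so $R_*\le\Psi_Q(\nu)+\beta$ for the restriction in Proposition 2.2(a). On the same event, therefore, $R_*\le\overline R$. Clipping is harmless because $0\le R_*\le R_L\le1$.

**Step 4: Position of the endpoints.** Fix $Q\in\mathcal Q_r$ and use the polynomial $Q_N(t)=Q(Nt)$. In both $\Phi_{Q_N}$ and $\Psi_{Q_N}$, kernels of order $j$ have coefficients $O(N^{j-1})$. By Proposition 2.2(b) with $k=2r+1$, it suffices to evaluate these functionals at $\mu$.

Write $y=f+\xi$. For every bounded scalar function $b$ of the input, $\mathsf A_\mu(b\xi)=0$. Hence $\Delta_\mu^j\xi=a^j\xi$, which is orthogonal to $f$. By (3),
$$\mathcal E_j(\mu)=\int a^j\sigma^2\,d\mu+\langle f,\Delta_\mu^jf\rangle=\int a^j\sigma^2\,d\mu+O(L\tau N^{-j}).$$
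Since $L\tau\to0$, this yields $\Phi_{Q_N}(\mu)=\int(1-Q(Na)^2)\sigma^2\,d\mu+o(1)$.

Next, $|\mathsf A_\mu y-af|=|\mathsf A_\mu f-af|\le L\tau a$. The prediction in $\Psi_{Q_N}(\mu)$ is therefore $(1-Q(Na))f+O(L\tau)$, and
$$\Psi_{Q_N}(\mu)=R_*+\int Q(Na)^2|f|^2\,d\mu+o(1).$$
This proves both endpoint bounds. For the length, use $\sigma^2+|f|^2\le1$ and take $Q$ attaining $\lambda_r(\rho)$. ∎

### 7.3 Proof of Theorem 2.4

**Step 1: A second profile with the same moments.** Put $\theta=2M/N\to0$ and $\tilde\rho(dt)=e^{-\theta t}\rho(dt)$. Fix a constant $t_*>\kappa$ with $\kappa/t_*\le\epsilon/4$. Write $|\cdot|$ for total mass.

We use the Gauss–Radau rule [15, Chapter 6] in the following form. Let a finite measure on $[1,\kappa]$ have at least $r+1$ support points. Then there is a nonnegative measure, supported on $t_*$ and on $r$ points $t_1,\dots,t_r\in[1,\kappa]$, with the same moments of orders $0,\dots,2r$.

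Suppose that $\rho$ has at least $r+1$ support points. Apply the rule to $t\,\tilde\rho(dt)$ and divide by $t$. This gives a measure $\tilde\rho'$ with
$$\int t^j\,d\tilde\rho'=\int t^j\,d\tilde\rho\qquad(1\le j\le2r+1).\tag{4}$$
Let $Q(t)=\prod_i(1-t/t_i)$. The polynomial $1-Q(t)^2(1-t/t_*)$ has degree $2r+1$, vanishes at $0$, and equals $1$ on the support of $\tilde\rho'$. By (4), for large $N$,
$$w:=|\tilde\rho|-|\tilde\rho'|=\int Q(t)^2\Bigl(1-\frac t{t_*}\Bigr)d\tilde\rho\ \ge\ e^{-\theta\kappa}\Bigl(1-\frac\kappa{t_*}\Bigr)\lambda_r(\rho)\ \ge\ \lambda_r(\rho)-\frac\epsilon2 .$$
In particular $w\ge0$. If $\rho$ has at most $r$ support points, then $\lambda_r(\rho)=0$, and we take $\tilde\rho'=\tilde\rho$ and $w=0$. In both cases set $\rho'=e^{\theta t}\tilde\rho'$, so that $|\rho'|+w\to1$.

**Step 2: Three priors.** Take $J=\lceil N^2\rceil$ sites $x_1,\dots,x_J$ at mutual distances at least $2/L$. Eventually these distances exceed $\tau$. The labels are $\pm1$ times a fixed unit vector.

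For any $c_i\in[-1,1]$, the function $\sum_ic_i(1-Ld_{\mathcal X}(x,x_i))_+$ is $L$-Lipschitz and equals $c_i$ at $x_i$. So every law on these sites and labels has an $L$-Lipschitz Bayes regressor, and $R_L=R_*$.

We define priors $\mathsf P_0,\mathsf P_-,\mathsf P_+$ by treating the sites independently.

- A site is *heavy*, with weight $t/N$, with probability $N\rho(dt)/(Jt)$ under $\mathsf P_0$, and $N\rho'(dt)/(Jt)$ under $\mathsf P_\pm$. Its label has mean $\pm\sqrt{1-s}$, with the sign chosen uniformly.
- Otherwise the site is *light*. Its weight is $0$ under $\mathsf P_0$ and $w/J$ under $\mathsf P_\pm$. Under $\mathsf P_-$ it has one fixed label, chosen uniformly. Under $\mathsf P_+$ each observation there has a fresh fair label.

Let $\mu$ be the law obtained by dividing all weights by their sum $S$; on the negligible event $S=0$ define it arbitrarily. The total heavy weight has mean $1$ under $\mathsf P_0$, mean $|\rho'|$ under $\mathsf P_\pm$, and variance $O(1/N)$. There are $O_P(N)$ heavy sites. Hence $S\to1$ in probability, and
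$$R_L=(1-w)s+o_P(1)\ \text{ under }\mathsf P_-,\qquad R_*=s+w(1-s)+o_P(1)\ \text{ under }\mathsf P_+.\tag{5}$$

**Step 3: The datasets are indistinguishable.** Let each site independently emit a Poisson number of observations, with mean $2M$ times its unnormalized weight. Under each prior the $J$ outputs are independent and identically distributed. The total variation distance between two experiments is thus at most $J$ times the sum, over nonempty outputs of one site, of the absolute differences of their probabilities.

Under $\mathsf P_0$,
$$J\cdot\mathbb P(\text{a site is heavy and emits }j\text{ observations})=\frac{N\theta^j}{j!}\int t^{j-1}\,d\tilde\rho .$$
Under $\mathsf P_\pm$ the same formula holds with $\tilde\rho'$. Given this event, the labels have the same law under all three priors. The contributions to the bound are as follows.

- Heavy sites with $2\le j\le2r+2$ observations contribute nothing, by (4).
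- Heavy sites with more observations contribute $O(N\theta^{2r+3})$. This tends to zero by the assumption on $M$.
- A single observation has a fair label at every kind of site. Its probability, times $J$, is $2M|\tilde\rho|$ under $\mathsf P_0$ and $2M(|\tilde\rho'|+w)+O(MN/J)$ under $\mathsf P_\pm$. The difference is $o(1)$.
- Light sites with at least two observations contribute $O(M^2/J)=o(1)$.

Given the weights and label laws, the emitted observations in random order form an i.i.d. sample from $\mu$, of independent Poisson size with mean $2MS$. This size exceeds $M$ with probability tending to one. Keeping the first $M$ observations shows that the three marginal laws of $\mathcal D_M$ are within $o(1)$ in total variation.

**Step 4: Conclusion.** By honesty, (5) and the lower bound on $w$, the first inequality of the theorem has probability at least $1-\delta-o(1)$ under $\mathsf P_-$. The same holds for the second under $\mathsf P_+$. By Step 3, both hold together under $\mathsf P_0$ with probability at least $1-2\delta-o(1)$.

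Under $\mathsf P_0$, a heavy site has $Na=t/S$. For bounded continuous $g$, the sum of $t\,g(t)/N$ over the heavy sites has mean $\int g\,d\rho$ and variance $O(1/N)$. So the law of $Na(X)$ converges weakly to $\rho$ in probability.

Consequently there are events of prior probability $1-o(1)$ on which $S\to1$ and this convergence hold uniformly. By averaging, each such event contains a law $\mu$ under which both inequalities hold with probability at least $1-2\delta-o(1)$. These laws form the required sequence. ∎

### 7.4 Proof of Corollary 2.5

Chebyshev's extremal property gives
$$\min_{Q\in\mathcal Q_r}\max_{[1,\kappa]}Q^2=T_r\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^{-2}.$$
Theorem 2.3 with the minimizing polynomial gives the upper bound; for $r=0$ use $[0,1]$.

The integral $\int Q^2d\rho$ is convex in $Q$. It is affine and continuous in $\rho$, which ranges over a weakly compact convex set. By the minimax theorem, $\max_\rho\lambda_r(\rho)$ equals the same value. Theorem 2.4 gives the lower bound. ∎

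### 7.5 Proof of Proposition 2.6

Let $\nu$ be a restriction of mass at least $1-\beta$ with $\pi_2(\nu)>0$, and put $b=a_\nu/\pi_2(\nu)$. Then $\int b\,d\nu=1$ and $\int(b-1)^2d\nu\le\chi_\nu^2$.

If $\phi$ is $L$-stable and $z\sim z'$, then $d_{\mathcal Y}(y,y')\le\ell_\phi(z)+\ell_\phi(z')+L\tau$. Minkowski's inequality gives $K_\nu\le2(\int b\,\ell_\phi^p\,d\nu)^{1/p}+L\tau$. Since $\ell_\phi\le1$, Cauchy–Schwarz yields
$$\bigl((K_\nu-L\tau)_+/2\bigr)^p\le R_L+\chi_\nu\sqrt{R_L}.\tag{6}$$
On the other hand, $\int d_{\mathcal Y}(y,y')^p\mu_x(dy)\ge\mathcal R(\mu_x)$ for every $y'$. Therefore
$$K_\nu^p\ge\int b(x)\,\mathcal R(\mu_x)\,d\nu\ge R_*-\beta-\chi_\nu.\tag{7}$$

The three integrals defining $K_\nu$ and $\chi_\nu$ are cluster functionals of order at most three. If $\pi_2^-\le0$, return $[0,1]$. Otherwise Algorithm 1 gives nonnegative limits $K^-\le K_\nu\le K^+$ and $\chi_\nu\le\chi^+$. Let $\underline R$ be the least $s\ge0$ with
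$$s+\chi^+\sqrt s\ge\bigl((K^--L\tau)_+/2\bigr)^p,$$
and let $\overline R=(K^+)^p+\chi^++\beta$.

This interval is honest by (6), (7) and Proposition 2.2(a). Along a regular sequence, $N\pi_2(\mu)$ is bounded above and away from zero. Proposition 2.2(b) then gives $K^\pm=K_\mu+o_P(1)$ and $\chi^+=\chi_\mu+o_P(1)$. ∎

### 7.6 Proof of Theorem 2.7

We obtain length $8\epsilon+o_P(1)$ for $\epsilon\le1$, which suffices.

**Step 1: Three approximations.** Choose a polynomial $U\ge0$ with $|tU(t)-1|\le\epsilon$ on $[1/2,2\kappa]$. The square of a close polynomial approximation to $t^{-1/2}$ will do.

For a probability measure $\omega$ on $\mathcal Y$, put
$$\mathcal R_b(\omega)=\int\min_{v\in\mathcal Y}\frac1b\sum_{i=1}^bd_{\mathcal Y}(y_i,v)^p\,d\omega^{\otimes b}.$$
By Hoeffding's inequality on a finite net of $\mathcal Y$, there is an integer $b$ with $|\mathcal R_b(\omega)-\mathcal R(\omega)|\le\epsilon$ for all such $\omega$.

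By the Stone–Weierstrass theorem, there is a polynomial $G(c)$ divisible by $c^b$ with $|G(c)-c|\le\epsilon$ on $[0,8\kappa]$.

**Step 2: Weighted feasible sets.** Let $N>0$ be arbitrary, and let $\nu$ be a restriction of mass at least $1-\beta$. Define
$$\omega_x(dy')=N\int_{x':\,d_{\mathcal X}(x,x')\le\tau}U(Na_\nu(x'))\,\nu(dy',dx'),\qquad c(x)=\omega_x(\mathcal Y),\qquad V=Na_\nu\,U(Na_\nu).$$
Here $V(x')\ge0$ is the total weight that a point receives over all feasible sets. Set
$$B=\int\mathcal R(\omega_x)\,d\nu,\qquad\Gamma_1=\int(V-1)^2d\nu,\qquad\Gamma_2=\int(G(c)-c)^2d\nu .$$

Let $\phi$ be $L$-stable, $v\in\phi(x)$ and $z'\sim z$. Then $d_{\mathcal Y}(y',v)^p\le\min\{1,\ell_\phi(z')^p+pL\tau\}$. Using $v$ as a candidate in $\mathcal R(\omega_x)$ and applying Fubini's theorem gives
$$B\le\int V\min\{1,\ell_\phi^p+pL\tau\}\,d\nu .$$
The minimum of an integral is at least the integral of the minima, so also $B\ge\int V(x)\mathcal R(\mu_x)\,d\nu$. By Cauchy–Schwarz,
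$$R_*-\beta-\sqrt{\Gamma_1}\ \le\ B\ \le\ R_L+pL\tau+\sqrt{\Gamma_1}.\tag{8}$$

**Step 3: Reduction to cluster functionals.** Let $\Theta=\int G(c)\,\mathcal R_b(\omega_x/c)\,d\nu$, with integrand zero where $c=0$. Since $\int c\,d\nu=\int V\,d\nu\le1+\sqrt{\Gamma_1}$,
$$|B-\Theta|\le\epsilon\bigl(1+\sqrt{\Gamma_1}\bigr)+\sqrt{\Gamma_2}.\tag{9}$$

The integrand of $\Theta$ is the polynomial $G(c)/c^b$ times an integral against $\omega_x^{\otimes b}$. Expand all polynomials in $\Theta$, $\Gamma_1$ and $\Gamma_2$. Each factor $c$, $\omega_x$ or $Na_\nu$ attaches one new point to a point already present and contributes one factor $N$.

All three quantities are therefore cluster functionals. Their kernels do not depend on $N$, and a kernel of order $j$ has a constant multiple of $N^{j-1}$ as its coefficient. Let $k$ be the largest order that occurs.

**Step 4: The interval.** Put $\zeta=\epsilon+2\sqrt{\max(\Gamma_1^+,0)}+\sqrt{\max(\Gamma_2^+,0)}$, and define
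$$\underline R=\sup_{N>0}(\Theta^--\zeta)-pL\tau,\qquad\overline R=\inf_{N>0}(\Theta^++\zeta)+\beta,$$
clipped to $[0,1]$. The event in Proposition 2.2(a) covers all $N$ at once, so (8) and (9) show that the interval is honest.

Along a regular sequence, evaluate at its own parameter $N$ and at $\nu=\mu$. Eventually $Na\in[1/2,2\kappa]$ almost surely. Then $U(Na)\le4$ and $c\le8\kappa$, so $\Gamma_1,\Gamma_2\le\epsilon^2$. Proposition 2.2(b) gives $\zeta\le4\epsilon+o_P(1)$ and $\Theta^+-\Theta^-=o_P(1)$. ∎

### 7.7 Proof of Theorem 3.1

**Part (a).** Take $\tau=(LM^{3/(2d)})^{-1/2}$, $N=A\tau^{-d}$ and $\kappa=A^2$. The sequence is regular and $M\gg N^{2/3}$. Apply Theorem 2.3 with $Q(t)=1-2t/(1+\kappa)$, for which $1-Q^2\ge4\kappa/(1+\kappa)^2$ on $[1,\kappa]$.

**Part (b).** Let $\mathcal X=\mathbb N^{\mathbb N}$, with distance $2^{-j/d}$ between sequences whose longest common prefix has length $j$. Let $j_1$ be the largest integer with $2^{-j_1/d}\ge2/L$. Every $[-1,1]$-valued function of the first $j_1$ digits is then $L$-Lipschitz.

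Fix an integer $q$ with $2^{-q}<\epsilon$, and put $j_0=j_1-q$ and $J=M^2$. In both models below, the first $j_0$ digits and all digits after position $j_1$ are independent and uniform on $\{1,2\}$. The first $j_0$ digits specify a *cell*. The law of the $q$ middle digits and of the label $\pm1$ is drawn independently for each cell.

- *Model I.* Draw a binary tree of depth $q$. At each internal node, mark the two outgoing edges with an independent uniform pair of distinct elements of $[J]$. The middle digits are read along a uniformly random path, and the label is a fresh fair sign.
- *Model II.* Draw $i\in\{0,\dots,q\}$, with probability $2^{-i-1}$ for $i<q$ and $2^{-q}$ for $i=q$. Draw a uniform word in $[J]^i$. The middle digits consist of this word followed by $q-i$ fresh uniform digits from $[J]$. If $i=q$, the label is a fresh fair sign. Otherwise it is a fixed function of the middle digits, chosen uniformly at random.

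In Model I, every occupied cylinder of depth $j$ has mass $2^{-j}$. The law is thus $d$-regular with constant $2$, and it has $f=0$ and $R_*=1$. In Model II, $R_L$ is the fraction of cells with $i=q$, which tends to $2^{-q}$ in probability.

The cells of the $M$ observations have the same joint law in both models. Some cell receives three observations with probability at most $M^34^{-j_0}=O(M^3L^{-2d})=o(1)$. A cell with one observation produces the same output law in both models.

Consider a cell with two observations. In Model I, the number of steps shared by their paths has the law of $i$. Their common digits are uniform. If $i<q$, their next digits form a uniform distinct pair, and their later middle digits are independent and uniform. Their labels are independent fair signs. Given $i$, Model II produces this same law, after conditioning on the next digits being distinct when $i<q$. That event has probability $1-1/J$.

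The two laws of $\mathcal D_M$ are therefore within $M/J+o(1)=o(1)$ in total variation. By honesty, $\underline R\le\epsilon$ with probability at least $1-\delta-o(1)$ in Model II, and hence in Model I. Averaging over the trees gives a fixed law with this property. ∎
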